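# Functional principal component analysis without a model for the informative observation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the times at which a longitudinal outcome is measured respond to earlier measurements, functional principal component analysis has to correct for selection. The convergence theory of Sang, Kong and Yang rests on a correctly specified proportional intensity model with a smooth baseline. We show that this model can be discarded. The observations are reweighted by two linear programs that balance them over all rectangles, and are then projected onto piecewise polynomials. Suppose that the variables driving the visits are categorical or are measured with smooth error. Then, under moment conditions, the mean, covariance function and principal components are estimated at the same rates as under independent sampling, for every measurable intensity bounded away from zero and infinity. More generally, we determine the minimax exponents for the mean and covariance in terms of a regularity index of the outcome regressions. An unknown intensity changes these exponents exactly when the index is below $1/2$. Without measurement error, the covariance admits no uniformly consistent estimator.

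## 1 Introduction

In many longitudinal studies the next visit is arranged in light of the last one. An HIV-positive patient whose CD4 count was low, for example, may be asked to return early. The mean trend and the modes of variation of the outcome must then be recovered from measurements whose timing depends on the outcome itself.

Functional data analysis treats the measurements as noisy values of a random function. For observation times independent of that function, the theory is well developed; see Yao et al. (2005), Hall et al. (2006) and Li and Hsing (2010). With $n$ sparsely observed subjects and $d$ derivatives, the benchmark rates are
$$
(\log n/n)^{d/(2d+1)},\qquad (\log n/n)^{d/(2d+2)},\qquad n^{-d/(2d+1)},\qquad n^{-1/2}. \tag{1}
$$
They refer, in order, to the mean and the covariance in the uniform norm, an eigenfunction in $L^2$, and an eigenvalue.

For informative times, Weaver et al. (2023) and Xu et al. (2024) use latent variable models. Sang et al. (2022), the work closest to ours, let the visit intensity depend on the observed history. They obtain the rates (1) by the inverse intensity weighting of Lin et al. (2004). Their theorems require a correct Cox model whose baseline has at least $d$ derivatives. Yiu and Su (2023) fit such weights by covariate balancing, but their consistency argument still uses a correct model for the visits. Coulombe and Yang (2024) obtain multiple robustness for a finite-dimensional parameter.

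In this article we obtain all four rates in (1) with no model for the intensity and no smoothness condition on it. The main difficulty is the covariance. It involves the product of two measurements, the first of which may influence the time of the second in an arbitrarily rough way. Such an intensity cannot be estimated uniformly well. We show that there are nevertheless bounded weights whose imbalance over every rectangle is of order $n^{-1}$ up to logarithms, whereas the true inverse weights achieve only $n^{-1/2}$. We then show that smooth measurement error makes the relevant regression functions regular enough for this balance to remove the bias. Lower bounds show that the regularity threshold is sharp and that the measurement error cannot simply be dropped. The same theorems cover the Cox model, under weaker moment conditions than before.

Several ingredients have precedents. Choosing weights to control imbalance directly is the idea of Zubizarreta (2015), Kallus (2020) and Hirshberg and Wager (2021), among others. The passage from rectangles to functions of bounded variation is the Koksma–Hlawka inequality (Aistleitner and Dick, 2015), and van der Laan (2017) uses such functions as regression models. Dwivedi et al. (2019) reach polylogarithmic discrepancy by thinning or reweighting a uniform sample, and Aistleitner et al. (2017) construct low-discrepancy point sets for general measures. We need a version for unknown, subject-specific sampling densities, and prove it by duality.

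## 2 Basic Setup

### 2.1 Functional principal component analysis and observation time process

Let $X$ be a random function on $[0,1]$ with mean $\mu$ and covariance $C$, and put $R(s,t)=E\{X(s)X(t)\}$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $C$, with orthonormal eigenfunctions $\varphi_j$.

Our estimators use the first two visit times of each subject, denoted by $S$ and $T$. A visit that does not occur has time $\infty$. The responses are $Y_1(S)$ and $Y_2(T)$, where
$$
Y_1(s)=X(s)+\epsilon_1,\qquad Y_2(t)=X(t)+\epsilon_2 .
$$
The errors have mean zero, and $X,\epsilon_1,\epsilon_2$ are independent. We also observe baseline covariates $V\in\mathbb R^p$ and a vector $Z(S)\in\mathbb R^r$. Here $Z(s)$ is what would be recorded at a first visit at time $s$, and it usually includes $Y_1(s)$. The dimensions $p,r\ge0$ are fixed.

Write $W=(V,Z(S),S)$, with $Z(\infty)=0$. Let $\omega$ denote the full data of a subject, consisting of $X$, all covariate processes and all measurement errors. Processes are jointly measurable, and the subjects $i=1,\ldots,n$ are independent and identically distributed, with $n\ge3$. Throughout, $d\ge2$ is an integer and $L\ge1$ is a constant that need not be known.

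### 2.2 Informative observation times

**Assumption 1.** There are measurable functions $\pi_1,\pi_2$ with values in $[1/L,L]$, and $\vartheta_1,\vartheta_2$ bounded in absolute value by $e_n\le1/2$, such that for $0\le s<t\le1$,
$$
\begin{aligned}
P(S\in ds\mid\omega)&=\pi_1(V,s)\{1+\vartheta_1(\omega,s)\}\,ds,\\
P(T\in dt\mid\omega,S=s)&=\pi_2\{V,Z(s),s,t\}\{1+\vartheta_2(\omega,s,t)\}\,dt .
\end{aligned}
$$

Nothing is assumed about later visits. To interpret the assumption, let $N$ count the visits and let $\overline O(t)$ be the observed history before $t$. We say that visiting is at random if
$$
E\{dN(t)\mid\omega,\ N(u),u<t\}=\lambda\{t\mid\overline O(t)\}\,dt. \tag{2}
$$
Conditioning on the full data is the formulation in an earlier version of Sang et al. (2022). Their later version states the condition with $X(t)$ in place of $\omega$, although its covariance identity also conditions a visit on a future value of $X$. We use the full-data form for both the mean and the covariance.

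**Example 1 (unspecified intensity).** Let (2) hold, where the history consists of $V$, the past visit times and the vectors recorded at those times. Let $\lambda$ be any measurable function with values in $[\lambda_-,\lambda_+]\subset(0,\infty)$. The history is $V$ before the first visit and $W$ between the first two. Since a density is a hazard times a survival function, Assumption 1 holds with $e_n=0$ and $\lambda_-\exp(-\lambda_+)\le\pi_j\le\lambda_+$.

**Example 2 (the model of Sang et al.).** Let (2) hold with intensity $\lambda_0(t)\exp(g_t^{\mathrm T}\beta)$. Here $\lambda_0=\Lambda_0'$ is continuous and positive, and $g_t$ is a specified bounded function of a history that may contain arbitrary covariates. Along the relevant history, put
$$
\rho(s,t)=\exp\Big\{g_t^{\mathrm T}\beta-\int_s^t\exp(g_u^{\mathrm T}\beta)\,d\Lambda_0(u)\Big\}.
$$
The conditional densities of $S$ and $T$ are $\lambda_0(s)\rho(0,s)$ and $\lambda_0(t)\rho(s,t)$.

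Fit the model on half of the subjects. Let $\widehat\rho$ be the plug-in estimate, and let $c_0>0$ be the lower bound for $\widehat\rho$ implied by the bound on $g$. In the other half, keep the first visit with probability $c_0/\widehat\rho(0,S)$, and otherwise delete both visits. If the first is kept, keep the second with probability $c_0/\widehat\rho(S,T)$. Given the first half, the retained times have the form in Assumption 1, with
$$
p=r=0,\qquad \pi_1=c_0\lambda_0(s),\qquad\pi_2=c_0\lambda_0(t),\qquad e_n=\sup|\rho/\widehat\rho-1| .
$$
This $e_n$ is at most of order $|\widehat\beta-\beta|+\|\widehat\lambda_0-\lambda_0\|_{L^2}$. That quantity is $O_P\{n^{-d/(2d+1)}\}$ for the fit used by Sang et al. (2022) under their Assumption 6.

Suppose also that $g_t$ has uniformly bounded variation between visits, as when measurements are carried forward. Integration by parts then bounds $e_n$ by a multiple of $|\widehat\beta-\beta|+\|\widehat\Lambda_0-\Lambda_0\|_\infty$. For the partial likelihood and Breslow estimators this is $O_P(n^{-1/2})$ under the conditions of Andersen and Gill (1982), with no differentiability of $\lambda_0$. Bůžková and Lumley (2009) likewise avoid estimating $\lambda_0$ in marginal regression.

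### 2.3 Identification via sequential regression

Define
$$
\begin{aligned}
F_1(v,s)&=E\{Y_1(s)\mid V=v\},\\
F_2(v,s,t)&=E\{Y_1(s)Y_2(t)\mid V=v\},\\
F_3(v,z,s,t)&=E\{Y_1(s)Y_2(t)\mid V=v,\ Z(s)=z\}.
\end{aligned}
$$
These functions depend only on the law of the full data. By iterated expectation,
$$
\mu(s)=EF_1(V,s),\qquad R(s,t)=EF_2(V,s,t),\qquad F_2(V,s,t)=E[F_3\{V,Z(s),s,t\}\mid V]. \tag{3}
$$
When $e_n=0$, the factors $\pi_j$ cancel in Bayes' formula. Thus $F_1$ is the regression of $Y_1(S)$ on $(V,S)$, $F_3$ is that of $Y_1(S)Y_2(T)$ on $(W,T)$, and $F_2$ is that of $F_3(W,t)$ on $(V,S)$. Hence (3) identifies $\mu$ and $C$. We shall estimate neither the $F_j$ nor the $\pi_j$.

## 3 Estimation

A box is a product of intervals of any type. For a finite signed measure $\sigma$, let $\|\sigma\|_\square=\sup|\sigma(B)|$, the supremum being over boxes $B$. Let $\delta_x$ denote a point mass and $\mathrm{Leb}_J$ Lebesgue measure on $J$. For nonnegative weights with $a_i=0$ if $S_i=\infty$ and $b_i=0$ if $T_i=\infty$, define
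$$
\sigma_1=\sum_i\big\{a_i\delta_{(V_i,S_i)}-\delta_{V_i}\otimes\mathrm{Leb}_{[0,1]}\big\},\qquad
\sigma_2=\sum_i\big\{b_i\delta_{(W_i,T_i)}-a_i\,\delta_{W_i}\otimes\mathrm{Leb}_{(S_i,1]}\big\}.
$$
Each measure compares the weighted visits with continuous observation. With $\Delta_n=(\log n)^{2p+2r+6}$, we choose first $a$ and then $b$ to minimize
$$
\max_i a_i+\Delta_n^{-1}\|\sigma_1\|_\square,\qquad\qquad \max_i b_i+\Delta_n^{-1}\|\sigma_2\|_\square . \tag{4}
$$
Ties are broken by least Euclidean norm. Both problems are finite linear programs. Indeed, the other sides of a box select one of finitely many sets of subjects, and $\sigma_j(B)$ is piecewise linear in the endpoints of the last side.

Let $[x]_M=\max\{-M,\min(x,M)\}$, and let $Y_{i1},Y_{i2}$ be the observed responses. For a function $f$ of one or two variables, put
$$
\widehat\Psi_1(f)=\frac1n\sum_i a_if(S_i)[Y_{i1}]_M,\qquad
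\widehat\Psi_2(f)=\frac1n\sum_i b_if(S_i,T_i)[Y_{i1}Y_{i2}]_M .
$$
These estimate $\Psi_1(f)=\int f\mu$ and $\Psi_2(f)=\iint_{s<t}fR$.

Divide $[0,1]$ into $q$ equal intervals. Let $\psi_1,\ldots,\psi_{dq}$ be the orthonormal Legendre polynomials of degree less than $d$ on these intervals. Our estimators are
$$
\widehat\mu=\sum_k\widehat\Psi_1(\psi_k)\psi_k,\qquad
\widehat R=\sum_{k,l}\widehat\Psi_2(\psi_k\otimes\psi_l+\psi_l\otimes\psi_k)\,\psi_k\otimes\psi_l,\qquad
\widehat C=\widehat R-\widehat\mu\otimes\widehat\mu ,
$$
where both terms of $\widehat C$ use the same $q$ and $M$. Let $\widehat\kappa_j$ be the $j$th largest eigenvalue of $\widehat C$. Let $\widehat\varphi_j$ be a corresponding unit eigenfunction, signed so that $\langle\widehat\varphi_j,\varphi_j\rangle\ge0$.

## 4 Theoretical Properties

### 4.1 Large sample properties of the mean function estimator

For a bounded Borel function $G$, write $\sigma(G)=\int G\,d\sigma$ and define
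$$
\|G\|_*=\sup\{|\sigma(G)|:\|\sigma\|_\square\le1\}.
$$
This norm plays the role of the Hardy–Krause variation. Lemma S1 bounds it by integrals of mixed derivatives.

**Definition 1.** The function $F_j$ has *index* $\gamma\in(0,1]$ if, for every $u\in(0,1]$, there is a function $G_j$ with
$$
\|G_j\|_*\le Lu^{\gamma-1},\qquad \sup_{s,t}E|F_j-G_j|\le Lu^{\gamma}. \tag{5}
$$
In the expectation the times are fixed and the functions are evaluated at $v=V$, $z=Z(s)$.

**Assumption 2.** The mean $\mu$ has continuous derivatives of orders $0,\ldots,d$ bounded by $L$. Also, $\sup_tEX(t)^2$, $E\epsilon_1^2$ and $E\epsilon_2^2$ are at most $L$.

**Assumption 3.** The function $F_1$ has index $\gamma$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $q\Delta_n\le n$, and take $M=\{n/(q\log n)\}^{1/2}$. Then, uniformly over the laws satisfying the assumptions,*
$$
\sup_t|\widehat\mu(t)-\mu(t)|=O_P\Big\{q^{-d}+\Big(\frac{q\log n}{n}\Big)^{1/2}+\Big(\frac{q\Delta_n}{n}\Big)^{\gamma}+e_n\Big\}.
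$$

### 4.2 The covariance function and the principal components

**Assumption 4.** The covariance $C$ has continuous partial derivatives of orders $0,\ldots,d$ bounded by $L$, and $\sup_tEX(t)^4\le L$. The functions $F_2$ and $F_3$ have index $\gamma$.

**Theorem 2.** *Let Assumptions 1–4 hold, let $q^2\Delta_n\le n$, and take $M=\{n/(q^2\log n)\}^{1/2}$. Then, uniformly over the laws satisfying the assumptions,*
$$
\sup_{s,t}|\widehat C(s,t)-C(s,t)|=O_P\Big\{q^{-d}+\Big(\frac{q^2\log n}{n}\Big)^{1/2}+\Big(\frac{q^2\Delta_n}{n}\Big)^{\gamma}+e_n\Big\}.
$$

**Remark 1.** Let $j=1$ refer to the mean and $j=2$ to the covariance, and suppose $e_n=O\{n^{-d/(2d+1)}\}$. The theorems give the rates
$$
\begin{cases}(\log n/n)^{d/(2d+j)}&\text{if }\gamma>1/2,\quad q\asymp(n/\log n)^{1/(2d+j)},\\[2pt]
(\Delta_n/n)^{\gamma d/(d+j\gamma)}&\text{if }\gamma\le1/2,\quad q\asymp(n/\Delta_n)^{\gamma/(d+j\gamma)}.\end{cases} \tag{6}
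$$
The weights (4) do not depend on $d$, $\gamma$ or $L$.

**Corollary 1.** *Let Assumptions 1–4 hold with $\gamma>1/2$ and $e_n\to0$. Take $q\asymp n^{1/(2d+1)}$ and $M=n^{1/2}$. If $\kappa_j$ is a simple positive eigenvalue, then*
$$
|\widehat\kappa_j-\kappa_j|=O_P(n^{-1/2}+e_n),\qquad\|\widehat\varphi_j-\varphi_j\|_{L^2}=O_P\{n^{-d/(2d+1)}+e_n\}.
$$

**Remark 2.** In Example 2 we have $F_1=\mu$ and $F_2=F_3=R$, so $\gamma=1$ by Lemma S1. Under (2), we therefore recover the rates of Sang et al. (2022) for the mean, covariance and eigenfunctions. We recover their eigenvalue rate when $g_t$ has uniformly bounded variation between visits. Their covariance theorem assumes more than four moments of $\|X\|_\infty$ and of the errors. Here four pointwise moments of $X$ and two of the errors suffice.

### 4.3 The role of measurement error

The condition $\gamma>1/2$ holds automatically when the continuous variables driving the visits are recorded with smooth error.

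**Assumption 5.** We have $V=(V^\circ,V^*)$, where $V^\circ$ takes finitely many values, and $(V^*,Z(s))=\Xi(s)+\varepsilon\in\mathbb R^m$. Either part of $V$ may be absent. One coordinate of $Z(s)$ in this representation is $X(s)+\epsilon_1$. Moreover:

(i) The pair $(V^\circ,\Xi)$, the error $\epsilon_2$ and the coordinates of $\varepsilon$ are mutually independent.

(ii) The paths of $\Xi$ are continuously differentiable, and $\sup_sE\{|\Xi(s)|^\delta+|\Xi'(s)|^\delta+|\varepsilon|^\delta\}<\infty$ for some $\delta>m+5$.

(iii) Each $\varepsilon_l$ has a positive density $f_l$ with $f_l,f_l',f_l''$ bounded and continuous. The variables $(f_l'/f_l)(\varepsilon_l)$ and $(f_l''/f_l)(\varepsilon_l)$ have finite moments of all orders.

Part (iii) holds for normal, logistic and Student errors. The error densities need not be known.

**Proposition 1.** *Under Assumption 5, the functions $F_1,F_2,F_3$ have index $\gamma$ for some $\gamma>1/2$ and some $L$.*

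Combining Example 1, Proposition 1, Remark 1 and Corollary 1 gives our main conclusion.

**Corollary 2.** *Let $\mu$ and $C$ be $d$ times continuously differentiable, let $E\epsilon_2^2<\infty$, and let Assumption 5 hold. Suppose that visiting is at random as in Example 1, with any measurable intensity bounded away from zero and infinity. Then the estimators of the mean, the covariance, and each eigenfunction and eigenvalue with $\kappa_j$ simple and positive attain the rates (1).*

### 4.4 Lower bounds

Let $\mathcal P_\gamma$ consist of the laws in Example 1 that satisfy Assumptions 1–4 and have $p=r=1$, $Z(s)=Y_1(s)$, independent standard normal errors at all visits, and $1\le\lambda\le4$. We take $L$ sufficiently large, depending only on $d$. Put $\Theta_1=\mu$ and $\Theta_2=C$. Call $x_n$ a *lower rate* for $\Theta_j$ over a class if
$$
\liminf_{n\to\infty}\ \inf_{\widetilde\Theta}\ \sup_P\ P(\|\widetilde\Theta-\Theta_j\|_\infty\ge x_n)\ge1/2 ,
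$$
where the infimum is over all estimators, which may use every visit.

**Theorem 3.** *Let $j\in\{1,2\}$.*

*(i) If $\gamma<1$, then $c(\log n/n)^{d/(2d+j)}$ is a lower rate for $\Theta_j$ over $\mathcal P_\gamma$, for some $c>0$.*

*(ii) If $\gamma\le1/2$, then $n^{-\gamma d/(d+j\gamma)-\eta}$ is a lower rate for $\Theta_j$ over $\mathcal P_\gamma$, for every $\eta>0$.*

*(iii) Consider the laws in Example 1 with no covariates, no measurement error, $1\le\lambda\le4$, and paths whose derivatives of orders $0,\ldots,d$ are bounded by $L$. Over this class the constant $1/4$ is a lower rate for $C$.*

Thus (6) is the minimax rate for $1/2<\gamma<1$, and its exponent is minimax for $\gamma\le1/2$. Since $\gamma d/(d+j\gamma)<d/(2d+j)$ exactly when $\gamma<1/2$, the threshold cannot be lowered. Part (i) follows the method of Stone (1982). Part (iii) is an instance of the phenomenon described by Robins and Ritov (1997).

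## 5 Discussion

Under visiting at random, a model for the visits is not needed for rate-optimal functional principal component analysis, provided the history is recorded with smooth error. The error prevents the visit process from selecting on fine features of the latent trajectory that predict its future. The quantity $e_n$ also bounds the effect of a small departure from visiting at random.

Our results concern rates, and we have not studied finite-sample performance. The estimators use two visits per subject, and the constants in our bounds can grow exponentially with the cumulative intensity. When a Cox model is correct, weighting all visits may therefore be considerably more accurate. The linear programs have polynomial size for fixed $p$ and $r$, but they are large. Finally, for $\gamma\le1/2$ our upper and lower bounds agree only up to a factor $n^{o(1)}$.

## Supplementary Material

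## S.1 Proofs

We write $x\lesssim y$ if $x\le cy$ for a constant $c$ depending only on the fixed quantities in the relevant assumptions.

### S.1.1 Balancing weights

The upper bounds all follow from one estimate.

**Proposition S1.** *Let Assumptions 1–3 hold, and also Assumption 4 if $j=2$. There is an event $\Omega_n$ of probability at least $1-2/n$ with the following property. Let $M\ge1$, and let $f$ be a function on $[0,1]^j$ with $\|f\|_*\le1$ and $\int|f|\le\alpha$, where $\Delta_n/n\le\alpha\le1$. Put $u=\Delta_n/(n\alpha)$ and $\varsigma^2=\alpha(1+u^{2\gamma-1})$. Then, on $\Omega_n$,*
$$
|\widehat\Psi_j(f)-\Psi_j(f)|\lesssim\alpha(u^\gamma+e_n+M^{-1})+U .
$$
*Here $EU^2\lesssim\varsigma^2/n$, and for each $x\ge1$, with probability at least $1-15\exp(-x)$,*
$$
U\lesssim\varsigma(x/n)^{1/2}+(M+u^{\gamma-1})x/n .
$$

We first prove three lemmas. For a set $A$ of variables, let $\partial_A$ differentiate once in each of them.

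**Lemma S1.** *(i) We have $\|G\|_\infty\le\|G\|_*$, $\|GH\|_*\le\|G\|_*\|H\|_*$ and $\|\int_0^1G_t\,dt\|_*\le\sup_t\|G_t\|_*$. The indicator of a box has norm at most one. Fixing a variable or adding a dummy variable does not increase the norm.*

*(ii) Let $Q$ be a union of unit cubes with integer vertices. If all $\partial_AG$ are continuous, then $\|G1_Q\|_*\le\sum_A\int_Q|\partial_AG|$, where the sum includes $A=\emptyset$.*

*Proof.* (i) The first bound follows by taking $\sigma$ to be a point mass, and the third is Fubini's theorem. Boxes are closed under intersection, so restricting $\sigma$ to a box does not increase $\|\sigma\|_\square$. Hence $\|G\,d\sigma\|_\square\le\|G\|_*\|\sigma\|_\square$, which gives the product bound. The claim on indicators is immediate. For the last claims, take the product of $\sigma$ with a point mass, or take a marginal of $\sigma$.

(ii) On $[0,1]$, integration by parts gives
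$$
g(x)=\int_0^1g(z)\,dz+\int_0^1g'(z)\{z1(x\ge z)-(1-z)1(x<z)\}\,dz .
$$
As a function of $x$, the expression in braces has norm at most one. Apply this identity in every coordinate on each cube. Then partition $Q$ into boxes, one for each cube in the rectangular domains we use, and sum. For a general union, the same argument applies with the faces assigned by taking the cubes half-open. ∎

The norm is invariant under increasing affine changes of each coordinate. By (ii), a polynomial $g$ of degree less than $d$ therefore satisfies $\|g1_I\|_*\lesssim\sup_I|g|$ on any bounded interval $I$. In particular $\|\psi_k\|_*\lesssim q^{1/2}$.

**Lemma S2.** *Fix $x_1,\ldots,x_n\in\mathbb R^{k-1}$, intervals $J_i\subset[0,1]$ and numbers $\alpha_i\in[0,A]$. Put $\nu=\sum_i\alpha_i\delta_{x_i}\otimes\mathrm{Leb}_{J_i}$. Let $\tau_i\in[0,1]\cup\{\infty\}$ be independent, with laws dominating $c\,\mathrm{Leb}_{J_i}$, where $0<c\le1$. With probability at least $1-1/n$ there are $w_i\in[0,8A/c]$, vanishing when $\tau_i=\infty$, such that*
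$$
\Big\|\sum_iw_i\delta_{(x_i,\tau_i)}-\nu\Big\|_\square\le c_k(A/c)(\log n)^{2k+2},
$$
*where $c_k$ depends only on $k$.*

*Proof.* We may assume $A>0$. Denote the signed measure by $\sigma_w$. Put $m=\lceil\log_2n\rceil$ and $\mathcal N=\sum_{\tau_i\le1}\delta_{(x_i,\tau_i)}$.

*Step 1: reduction to dyadic boxes.* Replace each of the first $k-1$ coordinates by its rank among the distinct values of that coordinate of the $x_i$. Replace the last coordinate by the index of the dyadic interval of length $2^{-m}$ containing it. This maps $\{x_1,\ldots,x_n\}\times[0,1]$ into the grid $\{0,\ldots,2^m-1\}^k$.

Let $\mathcal D$ be the family of preimages of dyadic boxes in the grid. Then $|\mathcal D|\le2^{(m+1)k}$, and each point belongs to at most $\ell=(m+1)^k$ members. The preimage of any grid box is a disjoint union of at most $(2m)^k$ members.

On $\{x_1,\ldots,x_n\}\times[0,1]$, every box lies between two such preimages whose difference has $\nu$-measure at most $2An2^{-m}\le2A$. For nonnegative weights it follows that
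$$
\|\sigma_w\|_\square\le(2m)^k\max_{D\in\mathcal D}|\sigma_w(D)|+2A. \tag{S1}
$$

*Step 2: duality.* For $\theta\in\mathbb R^{\mathcal D}$, let $G_\theta=\sum_D\theta_D1_D$. The minimax theorem for bilinear functions on compact convex sets gives
$$
\min_{0\le w_i\le8A/c}\ \max_D|\sigma_w(D)|=\max_{\|\theta\|_1\le1}\{\nu(G_\theta)-(8A/c)\,\mathcal N(G_\theta^+)\}. \tag{S2}
$$

*Step 3: level sets.* For $j=1,\ldots,m$, round each coordinate of $\theta$ towards zero to a multiple of $2^{-j}/(4\ell)$, and call the result $\theta^j$. Then $\|G_\theta-G_{\theta^j}\|_\infty\le2^{-j}/4$. Hence the set $E=\{G_{\theta^j}>3\cdot2^{-j}/4\}$ satisfies
$$
\{G_\theta>2^{-j}\}\subset E\subset\{G_\theta>2^{-j-1}\}.
$$
The integer vector $4\ell2^j\theta^j$ has $\ell_1$-norm at most $4\ell2^j$. As $\theta$ varies, there are thus at most $K_j=(2|\mathcal D|+1)^{4\ell2^j}$ sets $E$.

For fixed $E$, the count $\mathcal N(E)$ is a sum of independent Bernoulli variables with mean at least $c\nu(E)/A$. Since $1-\exp(-1)>1/2$, the expectation of $\exp\{-\mathcal N(E)\}$ is at most $\exp\{-c\nu(E)/(2A)\}$. By Markov's inequality, $\nu(E)\le(2A/c)\{\mathcal N(E)+y\}$ with probability at least $1-\exp(-y)$.

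Take $y_j=\log(nmK_j)\lesssim\ell2^jm$. With probability at least $1-1/n$, simultaneously for all $j$ and $\theta$,
$$
\nu(G_\theta>2^{-j})\le(2A/c)\{\mathcal N(G_\theta>2^{-j-1})+y_j\}. \tag{S3}
$$

*Step 4: summation.* Every real $g\le1$ satisfies
$$
g\le2^{-m}+\sum_{j=1}^m2^{-j}1(g>2^{-j}),\qquad\sum_{j=1}^m2^{-j}1(g>2^{-j-1})\le4g^+ .
$$
Multiply (S3) by $2^{-j}$ and sum. Since $\nu$ has mass at most $An$, we obtain
$$
\nu(G_\theta)\le A+(8A/c)\,\mathcal N(G_\theta^+)+(2A/c)\sum_j2^{-j}y_j .
$$
Thus (S2) is at most a constant times $(A/c)\ell m^2$, and (S1) completes the proof. ∎

**Lemma S3.** *Let $(H_i,D_i)$ be independent and identically distributed, with $|D_i|\le B$ and $ED_i^2\le\varsigma^2$. Let $w_i\in[0,1]$ be functions of $H_1,\ldots,H_n$. Then*
$$
\Big|n^{-1}\sum_iw_iD_i\Big|\le E|E(D_1\mid H_1)|+U .
$$
*Here $EU^2\le4\varsigma^2/n$, and $U\lesssim\varsigma(x/n)^{1/2}+Bx/n$ with probability at least $1-5\exp(-x)$.*

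*Proof.* Put $\overline D_i=E(D_i\mid H_i)$ and take
$$
U=\Big|n^{-1}\sum_iw_i(D_i-\overline D_i)\Big|+\Big|n^{-1}\sum_i(|\overline D_i|-E|\overline D_i|)\Big| .
$$
Given all the $H_i$, the summands in the first term are independent and centred. Each term therefore has second moment at most $\varsigma^2/n$.

Bernstein's inequality bounds the second term. Applied to the variables $E(D_i^2\mid H_i)\in[0,B^2]$, it also gives $\sum_iE(D_i^2\mid H_i)\lesssim n\varsigma^2+B^2x$ with probability at least $1-\exp(-x)$. On this event, apply it conditionally to the first term. ∎

*Proof of Proposition S1.* Apply Lemma S2 to the $S_i$, conditionally on the $V_i$, with $A=1$ and $c=1/(2L)$. Then apply it to the $T_i$, conditionally on the $W_i$, with $\alpha_i=a_i$ and $A=\max_ia_i$. This is legitimate because $a$ is a function of the $W_i$.

It follows that, with probability at least $1-2/n$, both minima in (4) are bounded by fixed constants. Let $\Omega_n$ be the event that both bounds hold, and $\Omega_n'$ the event that the first holds. On $\Omega_n$,
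$$
\max_ia_i+\max_ib_i\lesssim1,\qquad\|\sigma_1\|_\square+\|\sigma_2\|_\square\lesssim\Delta_n . \tag{S4}
$$

Let $j=2$, and take $G_2,G_3$ from (5). Put $g(v,s)=\int_s^1f(s,t)G_2(v,s,t)\,dt$ and
$$
\begin{aligned}
D^{(3)}&=1(T\le1)\,f(S,T)\{[Y_1(S)Y_2(T)]_M-G_3(W,T)\},\\
D^{(2)}&=1(S\le1)\int_S^1f(S,t)\{G_3(W,t)-G_2(V,S,t)\}\,dt,\\
D^{(1)}&=\iint_{s<t}f(s,t)\{G_2(V,s,t)-R(s,t)\}\,ds\,dt .
\end{aligned}
$$
The definitions of $\sigma_1$ and $\sigma_2$ give the identity
$$
n\{\widehat\Psi_2(f)-\Psi_2(f)\}=\sum_ib_iD_i^{(3)}+\sum_ia_iD_i^{(2)}+\sum_iD_i^{(1)}+\sigma_2(fG_3)+\sigma_1(g). \tag{S5}
$$
For fixed $t$ the set $\{s<t\}$ is a box, so Lemma S1 gives $\|fG_3\|_*+\|g\|_*\lesssim u^{\gamma-1}$. By (S4), the last two terms of (S5) are at most of order $\Delta_nu^{\gamma-1}=n\alpha u^\gamma$.

We apply Lemma S3 to the three sums, taking $H=(W,T)$, $H=(V,S)$ and a constant $H$, respectively. The weights are $b_i1_{\Omega_n}$, $a_i1_{\Omega_n'}$ and $1$, divided by a constant. Each is a function of the corresponding $H_1,\ldots,H_n$.

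All three variables are bounded by a multiple of $M+u^{\gamma-1}$. The moment assumptions give $E\{Y_1(s)Y_2(t)\}^2\lesssim1$, so $EF_l^2\lesssim1$ and $E|G_l|\lesssim1$ for $l=2,3$. Considering separately the cases $|G_l|\le2|F_l|$ and $|G_l|>2|F_l|$, we find
$$
G_l^2\le4F_l^2+2\|G_l\|_\infty|G_l-F_l| .
$$
Thus $EG_l^2\lesssim1+u^{2\gamma-1}$ at each $(s,t)$. The densities in Assumption 1 are bounded and $f^2\le|f|$. With Jensen's inequality, this shows that each $D^{(l)}$ has second moment at most of order $\varsigma^2$.

It remains to bound $E|E(D\mid H)|=\sup_{|h|\le1}E\{Dh(H)\}$. By Assumption 1,
$$
E\{D^{(3)}h(H)\}=\iint_{s<t}f\,E\big[h\pi_1\pi_2(1+\vartheta_1)(1+\vartheta_2)\{[Y_1(s)Y_2(t)]_M-G_3\}\big]\,ds\,dt .
$$
Deleting the $\vartheta_l$ changes the inner expectation by $O(e_n)$. Deleting the truncation changes it by $O(M^{-1})$, since $|x-[x]_M|\le x^2/M$. At fixed $(s,t)$, the factor $h\pi_1\pi_2$ is a bounded function of $(V,Z(s))$. We may therefore replace $Y_1(s)Y_2(t)$ by $F_3$, and what remains is $O(u^\gamma)$ by (5).

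Similarly,
$$
E\{D^{(2)}h(H)\}=\iint_{s<t}f\,E\{h\pi_1(1+\vartheta_1)(G_3-G_2)\}\,ds\,dt .
$$
At a cost of $O(e_n+u^\gamma)$ in the inner expectation, delete $\vartheta_1$ and replace $G_3-G_2$ by $F_3-F_2$. The result is zero by (3), because $h\pi_1$ is a function of $V$ at fixed $s$. Finally, $|ED^{(1)}|\lesssim\alpha u^\gamma$ by (3) and (5). This proves the case $j=2$.

For $j=1$, the counterpart of (S5) is
$$
n\{\widehat\Psi_1(f)-\Psi_1(f)\}=\sum_ia_if(S_i)\{[Y_{i1}]_M-G_1(V_i,S_i)\}+\sum_i\int f(s)\{G_1(V_i,s)-\mu(s)\}\,ds+\sigma_1(fG_1).
$$
The first sum is bounded as for $D^{(3)}$, now with $H=(V,S)$ and using only $EY_1(s)^2\lesssim1$. The second is bounded as for $D^{(1)}$, and the last term by (S4). ∎

### S.1.2 Mean and covariance function estimates

Let $\Pi$ be the orthogonal projection onto the span of the $\psi_k$. It acts separately on each interval, reproduces polynomials of degree less than $d$, and is bounded in the uniform norm independently of $q$. Taylor's theorem therefore gives $\|\Pi\mu-\mu\|_\infty\lesssim q^{-d}$. The same bound holds for $\Pi\otimes\Pi$ applied to $R$ or $C$. By symmetry of $R$,
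$$
\Psi_2(\psi_k\otimes\psi_l+\psi_l\otimes\psi_k)=\iint_{[0,1]^2}\psi_k(s)\psi_l(t)R(s,t)\,ds\,dt .
$$
Write $\mathcal E_1=\widehat\mu-\Pi\mu$ and $\mathcal E_2=\widehat R-(\Pi\otimes\Pi)R$.

*Proof of Theorems 1 and 2.* Let $\alpha=q^{-j}$. Each coefficient of $\mathcal E_j$ equals $cq^{j/2}\{\widehat\Psi_j(f)-\Psi_j(f)\}$, where $c$ is a fixed constant, $\|f\|_*\le1$ and $\int|f|\le\alpha$. At each point at most $d^j$ basis functions are nonzero, and each is $O(q^{j/2})$.

Apply Proposition S1 with $x=3\log n$ to the $(dq)^j\le d^2n$ coefficients. Put $z=\log n/(n\alpha)$, so that $z\le u$. With probability $1-O(1/n)$,
$$
\begin{aligned}
\|\mathcal E_j\|_\infty&\lesssim u^\gamma+e_n+M^{-1}+\{(1+u^{2\gamma-1})z\}^{1/2}+(M+u^{\gamma-1})z\\
&\lesssim u^\gamma+e_n+M^{-1}+z^{1/2}+Mz .
\end{aligned} \tag{S6}
$$
The stated choice of $M$ is $z^{-1/2}$. This proves Theorem 1, and it gives the bound of Theorem 2 for $\widehat R-R$.

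With the $q$ and $M$ of Theorem 2, inequality (S6) for $j=1$ gives that bound for $\widehat\mu-\mu$ too, because $u$ and $z$ are then smaller. The bound is $O(1)$, so it carries over to $\widehat\mu\otimes\widehat\mu-\mu\otimes\mu$. ∎

*Proof of Corollary 1.* Drop the index of the eigenpair, identify kernels with integral operators, and let $\|\cdot\|$ be the $L^2$ norm. Since $\varphi=C\varphi/\kappa$ has $d$ continuous derivatives, $\|\Pi\varphi-\varphi\|_\infty\lesssim q^{-d}$.

Consider the step function that equals $\varphi$ at the left endpoint of each interval. Its $*$-norm is bounded, and on each of the $q$ intervals it differs from $\Pi\varphi$ by a polynomial of size $O(1/q)$. Hence $\|\Pi\varphi\|_*\lesssim1$.

For $\alpha\in\{1,q^{-1},q^{-2}\}$, the product $n\alpha$ grows polynomially. Since $\gamma>1/2$, we have $u^\gamma\lesssim(n\alpha)^{-1/2}$ and $\varsigma^2\le2\alpha$. With $M=n^{1/2}$, Proposition S1 yields
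$$
E[\{\widehat\Psi_l(f)-\Psi_l(f)\}^21_{\Omega_n}]\lesssim\alpha/n+\alpha^2e_n^2\qquad(l=1,2).
$$
Apply this, after normalization, to the symmetrizations of $\psi_k\otimes\psi_l$, $\psi_k\otimes\Pi\varphi$ and $\Pi\varphi\otimes\Pi\varphi$, and also to $\psi_k$ and $\Pi\varphi$. Summing squared coefficients gives
$$
\begin{aligned}
\|\mathcal E_2\|^2&=O_P(q^2/n+e_n^2),\\
\|\mathcal E_2\varphi\|^2+\|\mathcal E_1\|^2&=O_P(q/n+e_n^2),\\
\langle\varphi,\mathcal E_2\varphi\rangle^2+\langle\varphi,\mathcal E_1\rangle^2&=O_P(1/n+e_n^2).
\end{aligned}
$$
The error $\mathcal E=\widehat C-C$ decomposes as
$$
\mathcal E=\mathcal E_2-\mathcal E_1\otimes\Pi\mu-\Pi\mu\otimes\mathcal E_1-\mathcal E_1\otimes\mathcal E_1+(\Pi C\Pi-C).
$$
With $\varphi^\perp=\varphi-\Pi\varphi$,
$$
\langle\varphi,(\Pi C\Pi-C)\varphi\rangle=-2\kappa\|\varphi^\perp\|^2+\langle\varphi^\perp,C\varphi^\perp\rangle=O(q^{-2d}).
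$$
Consequently
$$
\|\mathcal E\|=o_P(1),\qquad\|\mathcal E\varphi\|=O_P\{n^{-d/(2d+1)}+e_n\},\qquad\langle\varphi,\mathcal E\varphi\rangle=O_P(n^{-1/2}+e_n).
$$

By Weyl's inequality, with probability tending to one, all eigenvalues of $\widehat C$ other than $\widehat\kappa$ lie at least a fixed distance from $\kappa$. Expanding $(\widehat C-\kappa)\varphi=\mathcal E\varphi$ in an eigenbasis of $\widehat C$ then gives $\|\widehat\varphi-\varphi\|\lesssim\|\mathcal E\varphi\|$. Finally,
$$
(\widehat\kappa-\kappa)\langle\widehat\varphi,\varphi\rangle=\langle\varphi,\mathcal E\varphi\rangle+\langle\widehat\varphi-\varphi,\mathcal E\varphi\rangle=O_P(n^{-1/2}+e_n),
$$
and $\langle\widehat\varphi,\varphi\rangle\to1$ in probability. ∎

### S.1.3 Regularity from measurement error

*Proof of Proposition 1.* The sets $\{v^\circ=\text{constant}\}$ are boxes, and only finitely many matter. We may therefore condition on $V^\circ$ and omit it.

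Let $f_\varepsilon$ be the density of $\varepsilon$ and put $\mathbf Y(s)=\Xi(s)+\varepsilon$. By Bayes' formula, each $F_j$ has the form
$$
F=\ell(y)\frac{H(y,s,t)}{D(y,s)},\qquad D=Ef_\varepsilon\{y-\Xi(s)\},\qquad H=E[\xi\,f_\varepsilon\{y-\Xi(s)\}],
$$
where $D(\cdot,s)$ is the density of $\mathbf Y(s)$. For $F_3$, we have $\xi=X(t)$, and $\ell(y)$ is the response coordinate of $y$. For $F_1$ and $F_2$, we have $\ell=1$ and $\xi=X(s)$ or $X(s)X(t)$. In these two cases only the baseline coordinates of $\mathbf Y$ are kept, so $\Xi$ does not depend on $s$.

Fix $m'\in(m,\delta-5)$ and choose $a,b$ with
$$
\frac{3+m'}{\delta+m'}<b<a=\frac{\delta-2}{\delta+m'} .
$$
The function $(1+|y|)^{-m'}$ is integrable. For $Q\ge0$ and $0<\theta<1$, Hölder's inequality therefore gives
$$
\int Q(y)D(y,s)^\theta\,dy\lesssim\big\|Q\{\mathbf Y(s)\}\{1+|\mathbf Y(s)|\}^{m'(1-\theta)}\big\|_{L^{1/\theta}(P)} . \tag{S7}
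$$
The right side is bounded if $Q\{\mathbf Y(s)\}$ is bounded in $L^k(P)$ and $1/k+m'(1-\theta)/\delta\le\theta$.

We regularize the denominator, as is customary in empirical Bayes analysis (Jiang and Zhang, 2009). For $0<\eta\le1$, let $G=\ell H/(D+\eta)$. Evaluated at $\mathbf Y(s)$, the function $F$ is bounded in $L^{\delta/2}(P)$ uniformly in $(s,t)$. Using $\eta/(D+\eta)\le(\eta/D)^a$ and (S7) with $\theta=1-a$, we obtain
$$
E|F-G|\le\eta^a\int|F|D^{1-a}\,dy\lesssim\eta^a. \tag{S8}
$$

We next bound $\|G\|_*$. The integrands of $H$ and $D$ have continuous derivatives $\partial_A$. These are bounded by a multiple of $\{1+|\Xi(s)|+|\Xi'(s)|\}\{1+|\Xi(t)|+|\Xi'(t)|\}$, and so are uniformly integrable. Hence $\partial_AH$ and $\partial_AD$ are continuous and may be computed under the expectation.

Each $\partial_AG$ is a fixed linear combination of terms
$$
\partial_{A_0}\ell\cdot\frac{\partial_{A_1}H}{D}\prod_{i=2}^k\frac{\partial_{A_i}D}{D}\cdot\Big(\frac D{D+\eta}\Big)^k,\qquad k\ge1, \tag{S9}
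$$
where $A_0,\ldots,A_k$ are disjoint with union $A$. The last factor is at most $(D/\eta)^b$. Let $Q$ be the absolute value of the product of the other factors.

By Bayes' formula, each ratio in $Q$ is a sum of conditional expectations given $\mathbf Y(s)=y$. The variable inside each is a product of two kinds of factor. The first kind is a derivative of $f_\varepsilon$, of order at most two in each coordinate, divided by $f_\varepsilon$ and evaluated at $\varepsilon$. It has all moments. The second kind is a coordinate of $\Xi$ or $\Xi'$, which is bounded in $L^\delta(P)$.

Count $\ell$ as a factor of the second kind. Since $s$ belongs to at most one $A_i$, there are at most three such factors in all of $Q$. For $F_3$ they are $\ell$, one of $X(t)$ and $X'(t)$, and one coordinate of $\Xi'(s)$. For $F_1$ and $F_2$ there are at most two.

By the inequalities of Hölder and Jensen, $Q\{\mathbf Y(s),s,t\}$ therefore has bounded moments of every order below $\delta/3$, uniformly in $(s,t)$. By the choice of $b$, (S7) applies with $\theta=b$. Thus the absolute value of (S9) has integral $O(\eta^{-b})$, and Lemma S1(ii) gives $\|G\|_*\lesssim\eta^{-b}$.

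Combine this with (S8) and take $\eta=u^{1/(a+b)}$. This gives (5) with $\gamma=a/(a+b)>1/2$. ∎

### S.1.4 Lower bounds

Parts (ii) and (iii) combine mixtures over covariate cells (Robins et al., 2009) with moment matching (Lepski et al., 1999). Zeng et al. (2024) and Aronow and Lopatto (2026) use related constructions.

*Proof of Theorem 3.* Let $\chi$ be infinitely differentiable, positive on $(0,1)$ and zero elsewhere, with $\chi\le\chi(1/2)=1$. Let $1/h\ge4$ be an integer. Put $I_l=((l-1)h,lh]$ and $\chi_l(t)=\chi(t/h-l+1)$, and let $0<A\le h^d$.

*Step 1: membership in $\mathcal P_\gamma$.* For the mean we shall use $X=A\theta(V)\chi_l$, where $\theta$ is a step function with at most $K$ steps and $|\theta|\le1$. Then $F_1=X(s)$, $F_2=X(s)X(t)$ and $F_3=yX(t)$.

For the covariance we shall use $X=A^{1/2}\sum_l\xi_l\chi_l$, where the $\xi_l$ are signs with mean zero given $V$. Put $c_{kl}(v)=E(\xi_k\xi_l\mid V=v)$. These will be step functions with $O(K)$ nonzero steps in total. Then $F_1=0$ and
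$$
F_2=A\sum_{k,l}c_{kl}(v)\chi_k(s)\chi_l(t),\qquad F_3=A^{1/2}y\sum_{k,l}c_{kl}(v)\chi_l(t)\tanh\{A^{1/2}\chi_k(s)y\}.
$$

In both cases the smoothness and moment conditions hold because $A\le h^d$. Also $|F_j|\lesssim A(1+y^2)$. Since $\int|\chi_l'|\lesssim1$, Lemma S1 gives $\|F_j1(|y|\le B)\|_*\lesssim AKB^3$ for integers $B\ge1$. For $F_1$ and $F_2$ the truncation in $y$ is omitted.

Suppose that $A\to0$ and
$$
K\le A^{-(1-\iota)/\gamma}\quad\text{for a fixed }\iota\in(0,1-\gamma). \tag{S10}
$$
If $u\ge A^{1/\gamma}$, then $G_j=0$ satisfies (5). Otherwise, truncate $F_j$ at $B=\lceil\log(1/u)\rceil$. By the normal tail bound, the error is $O(u)$. The norm is at most of order $AKB^3\le u^{\gamma-1+\iota}B^3$, which is at most $u^{\gamma-1}$ once $A$ is small. Hence (5) holds for large $n$, with $L$ depending only on $\chi$.

*Step 2: part (i).* Let $V$ be constant and let the visits form a Poisson process of rate one. Take $h\asymp(\log n/n)^{1/(2d+j)}$, $A=ch^d$ and $K=1/h$, so that (S10) holds.

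For $j=1$, let $X=0$ under $P_0$ and $X=A\chi_l$ under $P_l$. The Kullback–Leibler divergence of $P_l$ from $P_0$ is at most $A^2h$ per subject.

For $j=2$, let all the signs be independent under $P_0$. Under $P_l$, $l\ge2$, replace $\xi_l$ by $\xi_1$. The likelihood ratio of the signs is $1+\xi_1\xi_l$. Under $P_0$ different intervals are independent, so the likelihood ratio of a subject's data is $1+\overline\xi_1\overline\xi_l$. Here
$$
\overline\xi_l=\tanh\Big\{A^{1/2}\sum_i\chi_l(t_i)y_i\Big\},
$$
and the sum runs over the visit times $t_i$ and responses $y_i$. We have $E_0\overline\xi_l^2\le Ah+A^2(h+h^2)\le3Ah$. The chi-squared divergence, and hence the Kullback–Leibler divergence, is at most $9A^2h^2$.

In both cases the divergence for the whole sample is $O\{c^2\log(1/h)\}$. There are of order $1/h$ hypotheses, whose targets are pairwise at distance at least $A$. For small $c$, Fano's inequality (Tsybakov, 2009, Chapter 2) proves (i).

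*Step 3: construction for part (ii).* Fix $\iota\in(0,1/4)$ and put $A=h^d$. Choose $h$ so that $nh^j\asymp A^{-(1-2\iota)/\gamma}$, and let $K=\lfloor A^{-(1-\iota)/\gamma}\rfloor$.

Let $V$ be uniform on $[0,1]$, which we divide into $K$ equal cells. Cell $k$ carries parameters $(\nu_k,\theta_k)\in[1,2]\times\{-1,1\}$. For a subject in that cell, let
$$
X=A\theta_k\chi_2\quad(j=1),\qquad X=A^{1/2}\xi(\chi_1+\theta_k\chi_2)\quad(j=2),
$$
where $\xi$ is an independent symmetric sign. The target at the centre of $I_2$, or of $I_1\times I_2$, equals $AK^{-1}\sum_k\theta_k$.

For $j=1$ call every subject *eligible*. For $j=2$ call a subject eligible if it has a visit in $I_1$. For an eligible subject in cell $k$, let the intensity on $I_2$ be $\nu_k/\{1-\nu_k(t-h)\}$ until the first visit there. Let the intensity be one in all other situations. It then lies in $[1,4]$.

Call an eligible subject with a visit in $I_2$ a *hit*. An eligible subject in cell $k$ is a hit with probability $h\nu_k$, and the time of that first visit is then uniform on $I_2$.

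Reveal the $V_i$, the eligible subjects, the hits, and $\theta_k$ for each cell containing a hit. Given this information, the law of the data is free of the parameters. Indeed, an eligible subject that is not a hit has no measurement in $I_2$. The measurements of an ineligible subject involve $\theta_k$ only through the symmetric sign $\xi\theta_k$. It therefore suffices to compare the laws of the revealed information.

*Step 4: two priors.* Fix an integer $D\ge1/\iota$ and nodes $x_l=1+l/D$, $l=0,\ldots,D$. By Lagrange interpolation there are $c_l$ with $\sum_lc_lg(x_l)=g(0)$ for all polynomials $g$ of degree at most $D$. Put $c_*=1/\sum_l|c_l|$.

Under the prior $\pm$, let the pairs $(\nu_k,\theta_k)$ be independent, each equal to $(x_l,\pm\operatorname{sign}c_l)$ with probability $c_*|c_l|$. Then
$$
E_\pm\theta_k=\pm c_*,\qquad E_+(\theta_k\nu_k^i)=0\quad(1\le i\le D). \tag{S11}
$$

Condition on the $V_i$ and on eligibility, whose law is free of the parameters. The cells are then independent. Let cell $k$ contain $n_k$ eligible subjects. The probability that it has no hit is the same under both priors. For a given set of $i\ge1$ hits and a given sign, the two probabilities differ by
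$$
\big|E_+\{\theta_k(h\nu_k)^i(1-h\nu_k)^{n_k-i}\}\big| .
$$
Expand in powers of $h\nu_k$ and use (S11) and $\nu_k\le2$. The total variation distance for the cell is at most
$$
\sum_{l>D}\sum_{i=1}^l\binom{n_k}{l}\binom li(2h)^l\le\sum_{l>D}\binom{n_k}{l}(4h)^l .
$$
The count $n_k$ is binomial with mean at most $nh^{j-1}/K$, so $E\binom{n_k}l\le(nh^{j-1}/K)^l/l!$. The total variation distance between the two mixtures is therefore at most
$$
K\sum_{l>D}\frac{(4nh^j/K)^l}{l!}. \tag{S12}
$$
This tends to zero, since $nh^j/K\asymp A^{\iota/\gamma}$, $K\le A^{-1/\gamma}$ and $\iota(D+1)>1$.

Under the two priors, $K^{-1}\sum_k\theta_k\to\pm c_*$ in probability. The sign of any estimate of the target defines a test between the mixtures, and its two error probabilities sum to at least $1-o(1)$. Hence $c_*A/2$ is a lower rate. Since
$$
A\asymp n^{-\gamma d/\{j\gamma+d(1-2\iota)\}},
$$
taking $\iota$ small proves (ii).

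*Step 5: part (iii).* Use Steps 3 and 4 for $j=2$ with $h=1/4$, $D=1$ and $K=n^3$, so that $c_*=1/3$. Let $V$ be unobserved, remove the errors, and take
$$
X=\xi\{(1+V)\chi_1+\theta_k\chi_2\}.
$$
A visit at $t\in I_1$ almost surely reveals $V=|X(t)|/\chi_1(t)-1$. The intensity of Step 3 is thus a function of the observed history. The reduction in Step 3 is unchanged, and (S12) is $O(1/n)$. Under the two priors, the covariance at the centre of $I_1\times I_2$ tends in probability to $\pm3c_*/2=\pm1/2$. The testing argument of Step 4 proves (iii). ∎
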